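# Input-Output OOMs with Prescribed Constituents

Claude

*Autonomous unpublished manuscript*

*The dimension of a common state space for k stochastic processes*

## Summary

Holding the input of an input-output observable operator model (IO-OOM) fixed gives an ordinary OOM, called a constituent. We ask how many dimensions are needed to make $k$ given processes, each of dimension at most $d$, the constituents of a single IO-OOM. A direct sum needs about $kd$. We show that for every fixed $d\ge3$ the worst case has the exact order
$$\frac{\log k}{\log\log k}.$$
The upper bound holds for arbitrary processes, is polynomial in $d$, and does not depend on the output alphabet. The lower bound already holds for stationary Markov chains with strictly positive transition matrices of rank three, and it tolerates small errors. The same order answers a finite version of a problem of Mazur on universal normed spaces.

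## Contents

1. Introduction
2. The basics of hosts
3. Constructing small hosts
4. Processes without small hosts
5. Consequences
6. Conclusion

## 1 Introduction

Thon [13] observes that an IO-OOM may be read as a collection of OOMs, one for each input, acting on a common state space. In this report we reverse that observation: we prescribe the constituents and ask how large the common state space must be. Equivalently, we ask for the smallest IO-OOM that agrees with all experiments in which the input is held constant. Since IO-OOMs and linear predictive state representations are equivalent [14], the question concerns both.

The difficulty is that a switch of input hands the state of one constituent to another, which may then compute negative probabilities. A direct sum avoids this by giving each constituent its own coordinates, at a cost linear in the number $k$ of inputs. We show that the cost can be reduced to order $\log k/\log\log k$, and no further (Theorem 3).

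We know of no earlier treatment of this question, nor of a bound better than the direct sum. Three lines of work are related.

Zhao [15] studies probabilistic automata that must meet several finite specifications at once, and shows that this can take many more states than any one specification does. That is a result about hidden states. If our constituents have hidden Markov models with boundedly many states, there is no growth in $k$ at all (Remark 1).

Rothvoß [11] introduced a counting argument that rounds a subsystem of maximal volume in a nonnegative matrix factorization. It was applied to polygons in [4] and to semidefinite factorizations in [2]. Our lower bound uses this rounding idea. In those papers the cone of the factorization is fixed in advance, whereas the states of an IO-OOM generate an arbitrary cone. We therefore encode the states as well, and spread the cost of doing so over the $k$ inputs.

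Finally, Mazur asked in Problem 41 of the Scottish Book whether some three-dimensional normed space contains every two-dimensional one isometrically. The answer is negative, even if three is replaced by any finite dimension [1, 5]. Klee [9] studied the question for classes of polytopes. If distortion $1+\varepsilon$ is allowed, finite-dimensional universal spaces do exist; see [12]. We determine the order of the dimension needed for isometric copies of $k$ spaces (Corollary 1).

### 1.1 Constituents and notation

Let $A$ and $O$ be finite sets of inputs and outputs. An *IO-OOM* consists of a finite-dimensional real vector space $V$, operators $\tau_{a,o}$ on $V$, a vector $w_0$ and a linear functional $\ell$, such that

- (i) $\ell w_0=1$,
- (ii) $\ell\sum_{o\in O}\tau_{a,o}=\ell$ for all $a\in A$,
- (iii) $P_o(a_1o_1\dots a_to_t):=\ell\,\tau_{a_t,o_t}\cdots\tau_{a_1,o_1}w_0\ge0$ for all sequences.

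Its dimension is $\dim V$. In a suitable basis $\ell$ is a row of ones, so this is Definition 2 of [13]. We write $\tau_{\bar s}$ for the operator product along a word $\bar s$, and $P_o(\bar s\mid\bar h)=P_o(\bar h\bar s)/P_o(\bar h)$.

An *OOM* is an IO-OOM with a single input, which is then left out of the notation. The *dimension of a process* is the least dimension of an OOM that generates it. The *constituent* of an IO-OOM for the input $a$ is the OOM with operators $(\tau_{a,o})_{o\in O}$ and the same $w_0$ and $\ell$.

**Definition 1.** A *host* for a family $(p_a)_{a\in A}$ of processes over $O$ is an IO-OOM whose constituent for $a$ generates $p_a$, for every $a$. We denote by $H(d,k)$ the least number such that every family of $k$ processes of dimension at most $d$, over any finite output alphabet, has a host of dimension at most $H(d,k)$.

Logarithms are natural, and throughout we write
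$$k=|A|,\qquad L=\log k,\qquad n=d-1.$$
A *convex body* is a compact convex set with nonempty interior, and $B$ is the Euclidean unit ball of $\mathbb R^n$. We use two published facts.

- In an OOM of minimal dimension, the vectors $\tau_{\bar s}w_0$ span $V$ and the functionals $\ell\tau_{\bar s}$ span its dual [13, Theorem 1].
- Every convex body in $\mathbb R^n$ has an invertible affine image $C$ with $B\subset C\subset nB$ [8].

## 2 The basics of hosts

We first turn the construction of hosts into a question about convex bodies. On $\mathbb R\times\mathbb R^n$ let $\ell(t,x)=t$. For a convex body $C\subset\mathbb R^n$ let $\hat C=\{(t,tx):t\ge0,\ x\in C\}$ be the cone over it. An affine map $F(x)=Mx+b$ extends to the linear map $\hat F(t,x)=(t,Mx+tb)$. This extension preserves the first coordinate and respects composition.

**Definition 2.** A convex body $C\subset\mathbb R^n$ is a *state body* for a process $p$ if $p$ is generated by an OOM on $\mathbb R\times\mathbb R^n$, with the above $\ell$, whose starting state lies in $\hat C$ and whose operators map $\hat C$ into itself.

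The next lemma is a form of the invariant cone condition of Heller [6] and Jaeger [7].

**Lemma 1.** *Let $d\ge2$. Every process of dimension at most $d$ has a state body in $\mathbb R^{d-1}$.*

*Proof.* Take a minimal OOM for $p$, of dimension $d'\le d$. If $p(\bar h)=0$, then $\ell\tau_{\bar s}\tau_{\bar h}w_0=p(\bar h\bar s)=0$ for all $\bar s$, so $\tau_{\bar h}w_0=0$. Let $C'$ be the closed convex hull of the vectors $\tau_{\bar h}w_0/p(\bar h)$ with $p(\bar h)>0$.

These vectors span the space, so $C'$ has nonempty interior in the hyperplane $\ell=1$. The functionals $\ell\tau_{\bar s}$ span the dual and take values in $[0,1]$ on $C'$, so $C'$ is compact. The cone over $C'$ is therefore the closed convex cone generated by all $\tau_{\bar h}w_0$, and every $\tau_o$ maps it into itself.

Now choose coordinates of which $\ell$ is the first. If $d'<d$, pass to $C'\times[-1,1]^{d-d'}$, with starting state $(w_0,0)$ and operators $(w,z)\mapsto(\tau_ow,0)$. $\square$

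**Definition 3.** A *switching system* of dimension $m$ for convex bodies $(C_a)_{a\in A}$ in $\mathbb R^n$ consists of affine maps $J_a:\mathbb R^n\to\mathbb R^m$ and $R_a:\mathbb R^m\to\mathbb R^n$ with
$$R_aJ_a=\mathrm{id},\qquad R_bJ_a(C_a)\subset C_b\qquad\text{for all }a,b\in A.\tag{1}$$

The existence of such a system is unaffected if each $C_a$ is replaced by an invertible affine image of itself.

**Proposition 1 (Hosts from switching systems).** *If state bodies of the processes $p_a$ admit a switching system of dimension $m$, then $(p_a)_{a\in A}$ has a host of dimension $m+2$.*

*Proof.* Let $\tau^a_o$ and $w^a$ be the operators and the starting state belonging to the state body $C_a$. Put $V=\mathbb R\times(\mathbb R\times\mathbb R^m)$, $\ell_V(s,t,z)=s+t$ and $w_0=(1,0,0)$. Define linear maps
$$E_a(\xi)=(0,\hat J_a\xi),\qquad G_a(s,\zeta)=s\,w^a+\hat R_a\zeta,\qquad \tau_{a,o}=E_a\,\tau^a_o\,G_a.$$
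Condition (i) is clear. Condition (ii) follows from $\ell_VE_a=\ell$ and $\ell G_a=\ell_V$. Since $G_aw_0=w^a$ and $G_bE_a=\hat R_b\hat J_a$, we have
$$P_o(a_1o_1\dots a_to_t)=\ell\,\tau^{a_t}_{o_t}(\hat R_{a_t}\hat J_{a_{t-1}})\,\tau^{a_{t-1}}_{o_{t-1}}\cdots(\hat R_{a_2}\hat J_{a_1})\,\tau^{a_1}_{o_1}w^{a_1}.$$
By (1), $\hat R_b\hat J_a$ maps $\hat C_a$ into $\hat C_b$. So $\ell$ is applied to a vector of $\hat C_{a_t}$, which gives (iii). If all inputs equal $a$, the factors in brackets are identities, and the value is $p_a(o_1\dots o_t)$. $\square$

## 3 Constructing small hosts

We give two switching systems. The first applies for all $k$. The second saves a factor $\log\log k$ once $k$ is large in terms of $d$.

### 3.1 Nearly disjoint coordinates

Here each constituent uses its own set of coordinates, and different sets overlap only slightly. Such set systems are standard; see for example [10].

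**Proposition 2.** *Any $k\ge2$ convex bodies in $\mathbb R^{d-1}$ admit a switching system of dimension $30d^2\lceil2L\rceil$.*

*Proof.* Put $r=\lceil2L\rceil$, and divide $m=30d^2r$ coordinates into $2rd$ blocks of size $15d$. For each $a$, form a set $S_a$ by choosing one coordinate from every block, uniformly and independently. For $a\ne b$,
$$\Pr\big(|S_a\cap S_b|\ge r\big)\le\binom{2rd}{r}(15d)^{-r}\le\Big(\frac{2e}{15}\Big)^r\le e^{-r}\le k^{-2}.$$
So we can fix sets with $|S_a|=2rd$ and $|S_a\cap S_b|<r$ for all $a\ne b$. Split each $S_a$ into $d$ groups of size $2r$, and let $j_a(s)\in\{1,\dots,d\}$ be the group of $s\in S_a$.

Let $q_{a,1},\dots,q_{a,d}$ be the vertices of a simplex of maximal volume in $C_a$. Let $g_a$ be its centroid and $\beta_{a,j}$ its barycentric coordinates. Replacing $q_{a,j}$ by $x$ multiplies the volume by $|\beta_{a,j}(x)|$, so $|\beta_{a,j}|\le1$ on $C_a$. Hence the affine functions $\mu_{a,j}=(1+\beta_{a,j})/2$ take values in $[0,1]$ on $C_a$. Since $\sum_j(q_{a,j}-g_a)=0$, every $x$ satisfies
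$$x=g_a+2\sum_{j=1}^d\mu_{a,j}(x)\,(q_{a,j}-g_a).\tag{2}$$

Let $J_a(x)$ have the entry $\mu_{a,j_a(s)}(x)$ at $s\in S_a$ and zero elsewhere, and let
$$R_a(z)=g_a+\frac1r\sum_{s\in S_a}z_s\,(q_{a,j_a(s)}-g_a).$$
Then $R_aJ_a=\mathrm{id}$ by (2). If $b\ne a$ and $x\in C_a$, the sum for $R_bJ_a(x)$ has fewer than $r$ nonzero terms, each with $z_s\in[0,1]$. So $R_bJ_a(x)$ is a convex combination of $g_b$ and the $q_{b,j}$, and lies in $C_b$. $\square$

### 3.2 Contracting the state at a switch

In the second system, a switch multiplies the state by an inner product of two unit vectors. A strong contraction is always safe, but it requires almost orthogonal vectors. Between bodies of nearly the same shape a very weak contraction is enough, and then the vectors can be packed much more densely.

**Proposition 3.** *Let $n\ge2$ and $L\ge(16n^{5/2})^{4n}$. Any $k$ convex bodies in $\mathbb R^n$ admit a switching system of dimension at most*
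$$8n^2\frac{L}{\log L}+12n^3\sqrt L+3n.\tag{3}$$

*Proof.* We may assume $B\subset C_a\subset nB$ for all $a$. Put
$$\theta=L^{-1/(8n)},\qquad\eta=\frac1{2n},\qquad\varepsilon=\frac{\eta\theta^2}{2}.$$

*Sorting the bodies into types.* Partition $\mathbb R^n$ into a grid of cubes of side $\varepsilon/\sqrt n$. The *type* of $a$ is the set of cubes that meet $C_a$. The number of cubes meeting $nB$ is at most
$$\big(4n^{3/2}/\varepsilon\big)^n=(16n^{5/2})^nL^{1/4}\le\sqrt L,$$
so there are at most $2^{\sqrt L}$ types. Each cube has diameter $\varepsilon$. If $a$ and $b$ have the same type, we therefore have
$$C_a\subset C_b+\varepsilon B\subset(1+\varepsilon)C_b.\tag{4}$$

*Vectors for the types.* Let $m_1=\lceil12n^2\sqrt L\rceil$, and give each type an independent uniform vector from $\{\pm m_1^{-1/2}\}^{m_1}$. By Hoeffding's inequality, the inner product of two of them exceeds $\eta$ in absolute value with probability at most $2e^{-m_1\eta^2/2}\le2e^{-3\sqrt L/2}$. There are fewer than $4^{\sqrt L}/2$ pairs, and $4<e^{3/2}$. So we can fix these unit vectors with all inner products between different types in $[-\eta,\eta]$. Write $z'_a$ for the vector of the type of $a$.

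*Vectors for the inputs.* Let $m_2=\lceil8nL/\log L\rceil$. Take a maximal subset of the unit ball of $\mathbb R^{m_2}$ with mutual distances at least $\theta$. The balls of radius $\theta$ about its points cover the unit ball, so it has at least $\theta^{-m_2}\ge k$ points. Lifting them to the upper unit hemisphere in $\mathbb R^{m_2+1}$ does not decrease distances. This gives unit vectors $z''_a$ with $\langle z''_a,z''_b\rangle\le1-\theta^2/2$ for $a\ne b$.

*The switching system.* Form the unit vectors $z_a=(\sqrt{1-\eta}\,z'_a,\ \sqrt\eta\,z''_a)$, and define linear maps by
$$J_ax=z_a\otimes x,\qquad R_a(z\otimes x)=\langle z_a,z\rangle\,x.$$
Then $R_bJ_a$ is multiplication by $t=\langle z_a,z_b\rangle$, which equals $1$ if $a=b$. For $a\ne b$ there are two cases.

- If the types differ, then $|t|\le2\eta=1/n$, so $tC_a\subset B\subset C_b$.
- If the types agree, then $0\le1-2\eta\le t\le1-\varepsilon$. By (4) and $0\in C_b$, we get $tC_a\subset t(1+\varepsilon)C_b\subset C_b$.

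So (1) holds. The dimension is $n(m_1+m_2+1)$, which is at most (3). $\square$

Together the two constructions give the upper bound.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for all $d\ge3$ and $k\ge16$,*
$$H(d,k)\le\kappa\,d^3\log d\;\frac{\log k}{\log\log k}.$$
*Moreover, $H(d,k)\le30d^2\lceil2\log k\rceil+2$.*

*Proof.* The second bound follows from Lemma 1 and Propositions 1 and 2. If $L<(16n^{5/2})^{4n}$, then $\log L$ is at most a constant times $d\log d$, so the second bound implies the first. Otherwise use Proposition 3. Since $1\le\sqrt L\le L/\log L$, the quantity (3) is at most $17n^3L/\log L$. $\square$

## 4 Processes without small hosts

A host need not come from a switching system, because its constituents may be far from minimal. The following argument makes no assumption about the form of the host.

### 4.1 A family of Markov chains

Fix $N\ge2$ and let $O=\{0,\dots,2N-1\}$. A *pattern* is a vector $\sigma\in\{0,1\}^N$, with indices read modulo $N$. For $j\in O$ put
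$$u_j=\Big(\cos\frac{\pi j}N,\ \sin\frac{\pi j}N\Big),\qquad\rho^\sigma_j=1+\frac{4\sigma_j}{N^2},\qquad\lambda=1-\frac1{N^2}.$$
Define vectors in $\mathbb R^3$ by
$$v^\sigma_j=(1,\ \rho^\sigma_ju_j),\qquad f^\sigma_i=\frac1{2N}\big(1,\ -\lambda u_i/\rho^\sigma_i\big),$$
and set
$$T^\sigma(j,i)=\langle f^\sigma_i,v^\sigma_j\rangle=\frac1{2N}\Big(1-\lambda\,\frac{\rho^\sigma_j}{\rho^\sigma_i}\cos\frac{\pi(i-j)}N\Big).\tag{5}$$
Note that $f^\sigma_i$ depends on $\sigma$ only through the bit $\sigma_i$.

**Lemma 2.** *The matrix $T^\sigma$ is doubly stochastic and has strictly positive entries. The stationary Markov chain $p^\sigma$ with this transition matrix has dimension at most three. If $\sigma_j=0$ and $\sigma'_j=1$, then*
$$\langle f^\sigma_j,v^{\sigma'}_j\rangle\le-N^{-3}.\tag{6}$$

*Proof.* Shifting an index by $N$ changes the sign of $u_j$ and preserves $\rho^\sigma_j$. Hence $\sum_if^\sigma_i=(1,0,0)$ and $\sum_jv^\sigma_j=(2N,0,0)$, so all row and column sums are one.

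If $i\equiv j$ modulo $N$, the ratio in (5) is one, and the entry is positive because $\lambda<1$. Otherwise the cosine has absolute value at most $\cos(\pi/N)\le1-4/N^2$, while the ratio is at most $1+4/N^2$. So the entry is again positive.

The operators $\tau_i=v^\sigma_i(f^\sigma_i)^\top$ on $\mathbb R^3$, with $w_0=(1,0,0)$ and $\ell$ the first coordinate, generate the chain started from the uniform distribution. Finally,
$$\langle f^\sigma_j,v^{\sigma'}_j\rangle=\frac{1-(1-N^{-2})(1+4N^{-2})}{2N}=\frac{-3N^{-2}+4N^{-4}}{2N}\le-N^{-3}.\qquad\square$$

### 4.2 Counting the families with a small host

We allow a host to be slightly inaccurate.

**Definition 4.** A *$\delta$-host* for a family of patterns $(\sigma_a)_{a\in A}$ is an IO-OOM such that, for all $a\in A$ and $i,j\in O$,
$$P_o(aj)>0\qquad\text{and}\qquad\big|P_o(ai\mid aj)-T^{\sigma_a}(j,i)\big|\le\delta.$$

Every host for $(p^{\sigma_a})_{a\in A}$ is a $\delta$-host for every $\delta\ge0$.

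We use the following standard fact twice. A finite set of vectors, not all zero, contains a basis of its span in which every vector of the set has all coefficients in $[-1,1]$. Indeed, by Cramer's rule, any basis from the set with maximal absolute determinant has this property. We call it a *basis of maximal volume*.

**Proposition 4.** *Let $D\ge1$ be an integer, and let $\gamma>0$ and $\delta\ge0$ satisfy*
$$(D+3)(2D\gamma+\delta)<N^{-3}.\tag{7}$$
*Put $Q=(2/\gamma+2)^D$. Then at most*
$$2^Q\,(4NQ)^{(D+3)k}\tag{8}$$
*families of $k$ patterns have a $\delta$-host of dimension at most $D$.*

*Proof.* We assign a code to each such family, count the codes, and show that the code determines the family.

*Bounded coordinates.* Fix a $\delta$-host of dimension at most $D$ for the family. Consider the states $x_{a,j}=\tau_{a,j}w_0/P_o(aj)$ and the functionals $y_{b,i}=\ell\tau_{b,i}$. By (ii) and (iii),
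$$y_{b,i}\,x_{a,j}=P_o(bi\mid aj)\in[0,1]\qquad\text{for all }a,b,i,j.\tag{9}$$
Choose a basis of maximal volume among all the $x_{a,j}$. Represent each $x_{a,j}$ by its coefficients in this basis, and each $y_{b,i}$ by its values on this basis, padding with zeros to length $D$. By the choice of basis and by (9), all these vectors lie in $[-1,1]^D$. Their inner products $\langle y_{b,i},x_{a,j}\rangle$ are still given by (9).

*The code.* For $z\in[-1,1]^D$, let $[z]$ be obtained by rounding each coordinate down to a multiple of $\gamma$. There are at most $Q$ possible values of $[z]$.

For each $a$, choose a basis of maximal volume among the vectors
$$(y_{a,i},\ f^{\sigma_a}_i)\in\mathbb R^{D+3},\qquad i\in O.$$
Let $I_a\subset O$ be its index set, so that $1\le|I_a|\le D+3$. The code consists of

1. the unlabelled set $X=\{[x_{a,j}]:a\in A,\ j\in O\}$;
2. for each $a$, the triples $(l,\ \sigma_{a,l},\ [y_{a,l}])$ with $l\in I_a$.

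The first part has at most $2^Q$ values. Each triple has at most $4NQ$ values, and by repeating entries we may list exactly $D+3$ triples for each $a$. So the number of codes is at most (8).

*The code determines the family.* Suppose that two different families $(\sigma_a)$ and $(\sigma'_a)$ have the same code, and mark the objects of the second by primes. Exchanging the families if necessary, there are $a$ and $j$ with $\sigma_{a,j}=0$ and $\sigma'_{a,j}=1$. Put $x'=x'_{a,j}$ and $v'=v^{\sigma'_a}_j$.

Since $X=X'$, the first model has a state $x=x_{b,h}$ with $[x]=[x']$. Its input $b$ may differ from $a$. Define
$$\Delta_i=\langle y_{a,i},x\rangle-\langle f^{\sigma_a}_i,v'\rangle,\qquad i\in O.$$
By (9) and (6), we have $\Delta_j\ge N^{-3}$.

Now let $l\in I_a$. Equality of the codes gives $[y_{a,l}]=[y'_{a,l}]$, and hence
$$\big|\langle y_{a,l},x\rangle-\langle y'_{a,l},x'\rangle\big|\le2D\gamma.$$
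It also gives $f^{\sigma_a}_l=f^{\sigma'_a}_l$. As the second model is a $\delta$-host for its own family, it follows that
$$\big|\langle y'_{a,l},x'\rangle-\langle f^{\sigma_a}_l,v'\rangle\big|\le\delta.$$
So $|\Delta_l|\le2D\gamma+\delta$ for all $l\in I_a$.

But $\Delta_i$ is a fixed linear function of $(y_{a,i},f^{\sigma_a}_i)$. By the choice of $I_a$, the number $\Delta_j$ is thus a linear combination of these $\Delta_l$ with coefficients in $[-1,1]$. Therefore $|\Delta_j|\le(D+3)(2D\gamma+\delta)<N^{-3}$, a contradiction. $\square$

The lower bound now follows by a choice of parameters.

**Theorem 2.** *Let $k$ be sufficiently large, let $N=\lceil(\log k)^2\rceil$, and choose $k$ patterns independently and uniformly. With probability at least $1-2^{-kN/2}$, every host of the corresponding Markov chains has dimension greater than*
$$\frac{\log k}{9\log\log k}.$$
*The same is true of every $\delta$-host with $\delta=(\log k)^{-7}$.*

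*Proof.* Take $D=\lfloor L/(9\log L)\rfloor$, $\gamma=L^{-8}$ and $\delta=L^{-7}$. The left side of (7) is $\mathcal O(L^{-6}/\log L)$, while $N^{-3}\sim L^{-6}$. So (7) holds for large $k$. Also, for large $k$,
$$\log Q\le\frac{L}{9\log L}\,(8\log L+\log4)\le L,$$
so $Q\le k$. The logarithm of (8) is then at most
$$k\log2+k(D+3)\big(L+\log(4N)\big)=\mathcal O\big(kN/\log L\big).$$
Hence, for large $k$, at most $2^{kN/2}$ of the $2^{kN}$ families have a $\delta$-host of dimension at most $D$. $\square$

**Theorem 3.** *There are absolute constants $\kappa',\kappa>0$ such that, for all $d\ge3$ and $k\ge16$,*
$$\kappa'\,\frac{\log k}{\log\log k}\ \le\ H(d,k)\ \le\ \kappa\,d^3\log d\;\frac{\log k}{\log\log k}.$$

*Proof.* The upper bound is Theorem 1. For large $k$, the lower bound follows from Theorem 2, Lemma 2 and $H(d,k)\ge H(3,k)$. The finitely many remaining $k$ are covered by decreasing $\kappa'$. $\square$

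## 5 Consequences

Both halves of the argument carry over to Mazur's problem.

**Corollary 1.** *Fix $n\ge2$. Let $M(n,k)$ be the least $m$ such that any $k$ real normed spaces of dimension $n$ embed linearly and isometrically into one normed space of dimension at most $m$. Then $M(n,k)$ has order $\log k/\log\log k$ as $k\to\infty$.*

*The upper bound holds with every copy the range of a projection of norm one. The lower bound holds even if the spaces need only be quotients of subspaces.*

*Proof.* For the upper bound, apply Proposition 3 to the unit balls $C_a$. If an affine map $F$ sends one origin-symmetric body into another, so does its linear part $x\mapsto(F(x)-F(-x))/2$. We may therefore take all $J_a$ and $R_a$ linear.

Use $K=\operatorname{conv}\bigcup_aJ_a(C_a)$ as the unit ball of its span. By (1), all $J_a$ and $R_a$ have norm at most one. Since $R_aJ_a=\mathrm{id}$, each $J_a$ is an isometry, and $J_aR_a$ is a projection of norm one onto its range.

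For the lower bound it suffices to treat $n=2$, since every normed plane is a subspace of an $n$-dimensional space. Take patterns $\sigma_a$ for which the conclusion of Theorem 2 holds. Let $Y_a$ be the plane with unit ball $\operatorname{conv}\{\rho^{\sigma_a}_ju_j:j\in O\}$. The functionals $\varphi_{a,i}=\lambda\langle u_i,\cdot\rangle/\rho^{\sigma_a}_i$ have norm at most one on $Y_a$, because the entries (5) are positive.

Suppose that each $Y_a$ is a quotient of a subspace of an $m$-dimensional normed space $Z$, with quotient map $\pi_a$. Lift $\rho^{\sigma_a}_ju_j$ to a vector $z_{a,j}$ of norm at most one. For $i<N$, use the Hahn–Banach theorem to extend $\varphi_{a,i}\circ\pi_a$ to a functional $\psi_{a,i}$ on $Z$ of norm at most one, and set $\psi_{a,i+N}=-\psi_{a,i}$. On $\mathbb R\times Z$ define
$$\tau_{a,i}(t,z)=\frac{t-\psi_{a,i}(z)}{2N}\,(1,z_{a,i}),\qquad w_0=(1,0),\qquad\ell(t,z)=t.$$
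These operators preserve the cone $\{\|z\|\le t\}$, and $\sum_i\psi_{a,i}=0$. So they form an IO-OOM, whose constituents generate the chains $p^{\sigma_a}$ by (5). Theorem 2 gives $m+1>L/(9\log L)$. $\square$

We add some remarks on the scope of the results.

**Remark 1.** If all processes have the same state body, the identity maps form a switching system. Thus any number of hidden Markov models with $m\ge2$ states have a host of dimension $m+1$, since the simplex is a state body for each of them. Likewise $H(2,k)\le3$, since all intervals are affinely equivalent. So $d=3$ is the first dimension in which $H(d,k)$ is unbounded.

**Remark 2.** Conditions (ii) and (iii) are both essential to Theorem 2. Without (iii), the three-dimensional operators in the proof of Lemma 2 reproduce all constant-input probabilities.

Without (ii), six dimensions suffice. Number the inputs $1,\dots,k$, let $e_1,e_2,\dots$ denote standard basis vectors, and put
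$$x_{a,j}=(v^{\sigma_a}_j,\ a,\ a^2,\ 0),\qquad y_{b,i}=\big(f^{\sigma_b}_i+b^2e_1,\ -2b,\ 1,\ \tfrac1{2N}\big).$$
Then $\langle y_{b,i},x_{a,j}\rangle=\langle f^{\sigma_b}_i,v^{\sigma_a}_j\rangle+(a-b)^2$. This is nonnegative, since the first term is positive for $a=b$ and always at least $-1$. So $\tau_{a,i}=x_{a,i}y_{a,i}^\top$, with $w_0=e_6$ and $\ell=(e_1+e_6)^\top$, satisfies (i) and (iii) and gives the right constant-input probabilities.

**Remark 3.** Consider the input policy that draws one input at random and then keeps it. This policy is incomplete in the sense of [13], so its data leave the behaviour after a switch undetermined. For the chains of Theorem 2, a three-dimensional structure satisfying (i) and (ii) fits all these data exactly. Yet every valid IO-OOM that fits them has dimension greater than $\log k/(9\log\log k)$. The proof uses only sequences of length two, so a single switch already forces this cost.

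## 6 Conclusion

For every fixed $d\ge3$, any $k$ processes of dimension at most $d$ can share a state space of dimension of order $\log k/\log\log k$, and in general they need that much. Two questions are not settled here.

- The chains of Theorem 2 use $2\lceil(\log k)^2\rceil$ output symbols. For stationary Markov chains the alphabet has to grow, by Remark 1. We do not know whether general OOMs of fixed dimension over a fixed output alphabet have hosts of bounded dimension.
- The bounds of Theorem 3 differ by a factor polynomial in $d$. In particular, we do not know whether the direct sum is asymptotically optimal when $k$ is fixed and $d$ grows.
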